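# A SHORT PROOF OF THE OPTIMAL ALLOCATION THEOREM IN ORDINAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We consider the static division of a sampling budget among finitely many independent populations, with the aim of selecting the unique one with the smallest mean. Under an assumption on the log-moment generating functions, Glynn and Juneja (2004) showed that an allocation giving the fastest exponential decay of the probability of false selection satisfies two balance conditions. We give a short, self-contained proof of their theorem under the same assumption. Each pairwise decay rate is enclosed between two explicit functions that agree at the allocation of interest, and this one inequality yields both the rate and its derivatives. The two conditions then follow from homogeneity. The proof needs no Gärtner-Ellis theorem, implicit function theorem or Lagrange multipliers. Under the same assumption, the inequality also shows that the conditions are sufficient, that the optimal allocation is unique, and that its empirical estimate is consistent.

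## 1 INTRODUCTION

Consider $d\ge 2$ competing designs whose mean performance can be learned only by simulation. A budget of $n$ independent samples is split among them in fixed proportions $p_1,\dots,p_d$, and the design with the lowest sample mean is selected. The question is which proportions make a false selection least likely when $n$ is large.

Chen et al. (2000) gave an approximate answer for Gaussian populations. Glynn and Juneja (2004) treated general light-tailed populations satisfying Assumption 1 below. When design 1 is the unique best, they showed that the probability of false selection decays at the exponential rate $\min_{j\ge2}G_j(p_1,p_j)$, where $G_j$ is the rate for the comparison of designs 1 and $j$. Their main result, Theorem 1 of that paper, states that at an optimal allocation the $G_j$ are all equal and the ratios of their two partial derivatives sum to one. Their proof applies the Gärtner-Ellis theorem to a pair of sample means, reduces the resulting variational problem to one dimension, differentiates its implicitly defined minimizer, and solves the Karush-Kuhn-Tucker conditions of a concave program.

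Conditions of the same form arise in fixed-confidence best arm identification. Agrawal, Juneja and Glynn (2020) and Qin and You (2023) also work with multipliers. The most elementary arguments known to us are those of Garivier and Kaufmann (2016, Lemma 4 and Theorem 5) and Bandyopadhyay, Juneja and Agrawal (2024, Appendix D). Both concern one-parameter exponential families, for which the inner minimizer in that problem is explicit. They construct the curve along which all pairwise rates agree, by inverting functions or by the implicit function theorem, and then solve a problem in one variable along it.

In this paper we prove the theorem of Glynn and Juneja, including the identification of the decay rate, from two observations. The first is that $G_j$ lies between a smooth function and a linear function that touch at the given allocation. These are the exponents of an upper and a lower bound on the probability of a wrong comparison, so they identify its rate. Because they touch, they also give the gradient of $G_j$, and we never need to know how the minimizer moves with the allocation. The second observation is that, at an optimum, a perturbation that preserves the rate to first order must preserve the total budget. Each balance condition is this statement for one explicit direction, so no curve has to be constructed. The only limit theorem used in this proof is the central limit theorem.

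Several ingredients are borrowed. The Chernoff bound that we use, and its tightness, appear in Lemma 2 of Glynn and Juneja (2004), where they are derived after the main theorem to obtain a stopping rule. Our lower bound is the usual tilting argument for Cramér's theorem (Dembo and Zeitouni 1998, Section 2.2). Shi, Peng and Tuffin (2024) tilt both populations to the same point to get finer asymptotics for distributions with densities, and Li and Wan (2026) note that the rate follows from Cramér's theorem and independence. Deducing differentiability from touching bounds is a device of Benveniste and Scheinkman (1979) and Clausen and Strub (2020). One of our directions is the tangent to the curve of Bandyopadhyay, Juneja and Agrawal, and the other is the familiar step of taking samples away from a comparison with slack. Our contribution is to combine these so that one inequality does all the analytic work.

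Section 2 proves the inequality and identifies the decay rate. Section 3 proves the theorem, followed by its converse and uniqueness. Section 4, which the main proof does not use, treats the consistency of the estimated allocation.

## 2 DECAY RATE OF THE PROBABILITY OF FALSE SELECTION

Let $X_i$ be a sample from population $i$, with finite mean $\mu_i$, where $\mu_1<\mu_2\le\dots\le\mu_d$. All samples are independent. Put $S=\{p\in\mathbb R^d: p\ge0,\ \sum_i p_i=1\}$, with inequalities between vectors read coordinatewise. Under a positive allocation $p\in S$, population $i$ receives a deterministic number $n_i$ of samples, where $n_i/n\to p_i$. Writing $\bar X_i$ for their average, the probability of false selection is

$$P(FS)=P\Big(\bar X_1\ge\min_{j\ge2}\bar X_j\Big).$$

### 2.1 Notation

Set
$$\Lambda_i(\theta)=\log Ee^{\theta X_i},\qquad I_i(x)=\sup_\theta\,(\theta x-\Lambda_i(\theta)).$$
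Let $D_i$ be the interior of the set where $\Lambda_i$ is finite, and let $\mathcal F_i=\Lambda_i'(D_i)$. The following is the hypothesis of Glynn and Juneja (2004).

**Assumption 1** *For every $i$, the interior of $\mathcal F_i$ contains $[\mu_1,\mu_d]$.*

The function $\Lambda_i$ is convex, and it is smooth on $D_i$. There $\Lambda_i'(\theta)$ and $\Lambda_i''(\theta)$ are the mean and variance of the tilted law $e^{\theta y-\Lambda_i(\theta)}P(X_i\in dy)$. Assumption 1 rules out a constant $X_i$, so $\Lambda_i''>0$ and $\Lambda_i'$ has a continuous, strictly increasing inverse $\theta_i:\mathcal F_i\to D_i$.

For $x\in\mathcal F_i$, the concave function $\theta\mapsto\theta x-\Lambda_i(\theta)$ has the unique maximizer $\theta_i(x)$, so

$$I_i(x)=\theta_i(x)\,x-\Lambda_i(\theta_i(x)).\tag{1}$$

This concave function vanishes at $\theta=0$, and for $x=\mu_i$ it is never positive, by Jensen's inequality. Hence $\theta_i(\mu_i)=0$ and $I_i(\mu_i)=0$. At every other $x\in\mathcal F_i$ the maximizer is not $0$, so $I_i(x)>0$.

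For any $q\ge0$ in $\mathbb R^d$, not necessarily in $S$, define (with $0\cdot\infty=0$)

$$G_j(q_1,q_j)=\inf_x\,\big(q_1I_1(x)+q_jI_j(x)\big),\qquad h(q)=\min_{2\le j\le d}G_j(q_1,q_j).\tag{2}$$

### 2.2 Bounding $G_j$ from Both Sides

Fix a positive $p\in S$ and $j\ge2$. The increasing continuous function $p_1\theta_1(x)+p_j\theta_j(x)$ is negative at $\mu_1$ and positive at $\mu_j$. Let $x_j\in(\mu_1,\mu_j)$ be its zero, and define the positive numbers

$$t_j=p_1\theta_1(x_j)=-p_j\theta_j(x_j),\qquad a_j=I_1(x_j),\qquad b_j=I_j(x_j).\tag{3}$$

These stay fixed when $q$ varies below. For $q_1,q_j>0$ put

$$L_j(q_1,q_j)=-q_1\Lambda_1(t_j/q_1)-q_j\Lambda_j(-t_j/q_j).$$

Since $t_j/p_1\in D_1$ and $-t_j/p_j\in D_j$, the function $L_j$ is finite and smooth near $(p_1,p_j)$.

**Lemma 1** *Under Assumption 1, for all $q_1,q_j>0$,*

$$L_j(q_1,q_j)\ \le\ G_j(q_1,q_j)\ \le\ a_jq_1+b_jq_j,\tag{4}$$

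*with equality throughout at $(p_1,p_j)$. At that point $G_j$ is positive and differentiable, with gradient $(a_j,b_j)$.*

**Proof** For the upper bound, take $x=x_j$ in (2). For the lower bound, add the inequalities

$$q_1I_1(x)\ge t_jx-q_1\Lambda_1(t_j/q_1),\qquad q_jI_j(x)\ge-t_jx-q_j\Lambda_j(-t_j/q_j),$$

which hold for every $x$ by the definition of $I_i$. By (1) and (3), both are equalities when $q=p$ and $x=x_j$. So the two bounds in (4) agree at $p$.

The gap between the bounds is nonnegative, smooth near $p$ and zero at $p$, and is therefore $o(|q-p|)$. Thus $G_j(q_1,q_j)=a_jq_1+b_jq_j+o(|q-p|)$. $\square$

**Lemma 2** *Under Assumption 1, for every positive $p\in S$,*
$$\lim_{n\to\infty}\frac1n\log P(FS)=-h(p).$$

**Proof** Independence and Markov's inequality give

$$P(\bar X_1\ge x_j)\,P(\bar X_j\le x_j)\ \le\ P(\bar X_1\ge\bar X_j)\ \le\ Ee^{nt_j(\bar X_1-\bar X_j)}=e^{-nL_j(n_1/n,\,n_j/n)}.\tag{5}$$

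The two factors on the left are $P(W_i\ge0)$ for $i\in\{1,j\}$, where $W_i=n_i\theta_i(x_j)(\bar X_i-x_j)$. Let $Q_i$ be the measure under which the samples from population $i$ are tilted by $\theta_i(x_j)$, so that their mean is $x_j$. By (1), $dQ_i/dP=e^{W_i+n_iI_i(x_j)}$, and hence

$$P(W_i\ge0)\ \ge\ e^{-n_iI_i(x_j)-\sqrt{n_i}}\;Q_i\big(0\le W_i\le\sqrt{n_i}\big).$$

The last probability has a positive limit by the central limit theorem. So the left side of (5) is at least $e^{-n(a_jp_1+b_jp_j)+o(n)}$.

By the equality in Lemma 1, the two bounds have the same exponent, and $P(\bar X_1\ge\bar X_j)=e^{-nG_j(p_1,p_j)+o(n)}$. Finally, $P(FS)$ lies between the largest of these $d-1$ probabilities and their sum. $\square$

## 3 THE OPTIMAL ALLOCATION

As in Glynn and Juneja (2004), an allocation is said to minimize the asymptotic probability of false selection if it maximizes the decay rate. By Lemma 2 this rate is $h$. We can now prove their theorem.

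**Theorem 1** *Let Assumption 1 hold, and let $p^*\in S$ be a positive allocation that minimizes the asymptotic probability of false selection. Then*

$$\sum_{j=2}^d\frac{\partial G_j(p_1^*,p_j^*)/\partial p_1}{\partial G_j(p_1^*,p_j^*)/\partial p_j}=1,\tag{6}$$

$$G_j(p_1^*,p_j^*)=G_k(p_1^*,p_k^*)\qquad(2\le j,k\le d).\tag{7}$$

**Proof** By (2), $h(cq)=c\,h(q)$ for $c>0$. Optimality therefore gives $h(q)\le h(p^*)\sum_iq_i$ for every $q>0$, and $h(p^*)>0$ by Lemma 1. Taking $q=p^*+\epsilon v$ and letting $\epsilon\to0$ from both sides, we see that

$$h(p^*+\epsilon v)=h(p^*)+o(\epsilon)\quad\text{implies}\quad\sum_iv_i=0.\tag{8}$$

Take $v=(1,-a_2/b_2,\dots,-a_d/b_d)$, where $(a_j,b_j)$ is the gradient of $G_j$ at $p^*$ given by Lemma 1. Each $G_j$ changes by $o(\epsilon)$, and so does their minimum. Then (8) reads $\sum_{j\ge2}a_j/b_j=1$, which is (6).

If $G_k(p_1^*,p_k^*)>h(p^*)$ for some $k\ge2$, take $v$ to be the $k$th unit vector. Only $G_k$ changes, and by continuity $h$ is unchanged for small $\epsilon$. This contradicts (8), so (7) holds. $\square$

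This completes the proof of the main result.

**Example 1** Let $X_i$ be Gaussian with variance $\sigma_i^2>0$. Then $\theta_i(x)=(x-\mu_i)/\sigma_i^2$ and $I_i(x)=\sigma_i^2\theta_i(x)^2/2$. From (3), $a_j=\sigma_1^2t_j^2/(2p_1^2)$ and $b_j=\sigma_j^2t_j^2/(2p_j^2)$. Without computing $G_j$, we find that (6) is the known relation $(p_1^*/\sigma_1)^2=\sum_{j\ge2}(p_j^*/\sigma_j)^2$.

The upper bound in (4) also gives the converse and uniqueness. Statements of this kind are known (see Garivier and Kaufmann 2016, Theorem 5, for the fixed-confidence analogue). The weights $1/b_j$ in the next proof are proportional to the multipliers of Glynn and Juneja.

**Proposition 1** *Under Assumption 1, $h$ has exactly one maximizer on $S$. It is positive, and it is the only positive allocation satisfying (6) and (7).*

**Proof** The infimum in (2) is attained in $[\mu_1,\mu_j]$. This follows from Lemma 1 if $q_1,q_j>0$, and otherwise an endpoint gives the value $0$. Thus $h$ is an infimum of finite linear functions, so it is upper semicontinuous and has a maximizer on $S$. Since $h(q)>0$ exactly when $q>0$, this maximizer is positive, and it satisfies (6) and (7) by Theorem 1.

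Now let $p$ be any positive allocation satisfying (6) and (7), and form (3) at $p$. For positive $q\in S$, (4) and (6) give

$$h(q)\sum_{j\ge2}\frac1{b_j}\ \le\ \sum_{j\ge2}\frac{G_j(q_1,q_j)}{b_j}\ \le\ q_1\sum_{j\ge2}\frac{a_j}{b_j}+\sum_{j\ge2}q_j=1.$$

By (7) and Lemma 1, equality holds at $q=p$, so $p$ is a maximizer. Equality must then hold at every maximizer $q$, which forces $x_j$ to minimize $q_1I_1+q_jI_j$ for each $j$. As $\Lambda_i''>0$, the function $\theta_i$ is differentiable, and (1) gives $I_i'=\theta_i$. Hence

$$0=q_1\theta_1(x_j)+q_j\theta_j(x_j)=t_j\,(q_1/p_1-q_j/p_j).$$

So $q$ is proportional to $p$, and $q=p$. $\square$

## 4 CONSISTENCY OF THE ESTIMATED ALLOCATION

Given $n$ samples $X_{i1},\dots,X_{in}$ from each population, set

$$\Lambda_i^{(n)}(\theta)=\log\Big(\frac1n\sum_{k=1}^ne^{\theta X_{ik}}\Big).$$

Define $I_i^{(n)}$, $G_j^{(n)}$ and $h^{(n)}$ from these functions as in Section 2.1, with the population of lowest sample mean in the role of population 1. Let $p^{(n)}$ maximize $h^{(n)}$ over $S$, either exactly or up to an error tending to zero. The next result is Theorem 2 of Glynn and Juneja (2004). Their hypothesis that the optimal allocation is unique is supplied here by Proposition 1, and we keep their closing subsequence argument.

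**Theorem 2** *Under Assumption 1, $p^{(n)}$ converges almost surely to the maximizer $p^*$ of $h$ on $S$.*

We use one standard fact (Rockafellar 1970, Theorem 10.8). If finite convex functions on an open interval converge to finite limits on a dense subset, then they converge on the whole interval, uniformly on compact subsets.

**Proof** By the strong law, almost surely the sample means converge and $\Lambda_i^{(n)}\to\Lambda_i$ at every rational point of $D_i$, for all $i$. Fix such a sample path. Then population 1 eventually has the lowest sample mean, and $\Lambda_i^{(n)}\to\Lambda_i$ uniformly on compact subsets of $D_i$.

Let $x\in[\mu_1,\mu_d]$, and take a compact interval $K\subset D_i$ with $\theta_i(x)$ in its interior. The function $\theta x-\Lambda_i(\theta)$ is strictly larger at $\theta_i(x)$ than at the endpoints of $K$. For large $n$ the same is true of the concave function $\theta x-\Lambda_i^{(n)}(\theta)$, whose supremum is therefore attained in $K$. It follows that $I_i^{(n)}(x)\to I_i(x)$.

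The lower bound in (4) used only the definition of $I_i$, so it holds for the empirical functions too. With $t_j$ formed at $p^*$, it gives $\liminf_n h^{(n)}(p^*)\ge h(p^*)$. Let $q$ be a subsequential limit of $p^{(n)}$. Along that subsequence, for $j\ge2$ and $x\in[\mu_1,\mu_j]$,

$$q_1I_1(x)+q_jI_j(x)=\lim\big(p_1^{(n)}I_1^{(n)}(x)+p_j^{(n)}I_j^{(n)}(x)\big)\ge\liminf h^{(n)}(p^{(n)})\ge\liminf h^{(n)}(p^*)\ge h(p^*).$$

Minimizing over $x$ and $j$ gives $h(q)\ge h(p^*)$, so $q=p^*$ by Proposition 1. Since $S$ is compact, $p^{(n)}\to p^*$. $\square$
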